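\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[2]{\medskip\noindent\textit{Step} #1. \textit{#2}.}

\title{Estimating survival before the first entry time\\
from left-truncated data with longitudinal covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A left-truncated study follows nobody before its earliest entry time $\tau_1$, so survival is customarily estimated only conditionally on being alive at $\tau_1$. We show that in the joint model with normal random effects and a Cox hazard, the missing part of the survival curve can be recovered from the noisy trajectories of the survivors. The baseline hazard need be neither parametric nor smooth. The proportion of the population that dies by any time after $\tau_1$ has a $\sqrt n$-consistent, asymptotically normal estimator. So does the proportion that dies before $\tau_1$, if a positive fraction of subjects enters then. The timing of the unobserved deaths is much harder to estimate, and we find its exact asymptotic minimax risk. For polynomial trajectories of degree $d$ and a baseline hazard between $\lambda_-$ and $\lambda_+$, the risk for the cumulative baseline hazard at $t<\tau_1$ is
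\[
(1+o(1))\,\frac{\pi(\lambda_+-\lambda_-)}{4d}\sqrt{t(\tau_1-t)}\;\frac{\log\log n}{\log n}.
\]
This involves neither the nonzero regression coefficient, the random-effects parameters nor the error variance, all of which are unknown. Exact constants are also obtained for the survival function and for every integer order of smoothness.
\end{abstract}

\section{Introduction}

Many follow-up studies cannot enroll a subject until some time has passed since the time origin. A cohort analyzed on the age scale has a minimum recruitment age, and a cohort of long-term survivors has a minimum time since diagnosis. The truncation times then have a positive lower bound $\tau_1$. Nobody is at risk in the sample during $[0,\tau_1)$, and those who die in that period leave no record.

The classical theory concludes that only the law of the survival time given survival to $\tau_1$ can be estimated [Woodroofe (1985)]. Estimators of the truncation probability [He and Yang (1998)] therefore assume that no event can precede the earliest entry. The same support condition is imposed in recent nonparametric work with covariates; see condition (A1) of Morenz, Wolock and Carone (2024). For models with random effects, likelihoods that account for the selection of survivors have been developed by Eriksson, Martinussen and Scheike (2015), van den Berg and Drepper (2016) and Crowther et al.\ (2016). A parametric baseline hazard in such a likelihood does produce a curve on $[0,\tau_1)$, but that curve relies on extrapolation of the parametric form.

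Su and Wang (2012) extended the semiparametric joint model of Wulfsohn and Tsiatis (1997) to left-truncated and right-censored data. Their consistency theorem is stated on $[\tau_1,\tau_2]$, where $\tau_2$ is the end of the study, and their estimator of the cumulative baseline hazard vanishes before $\tau_1$. They emphasize that truncation biases the longitudinal sample as well as the survival times.

This bias suggests a question. The deaths before $\tau_1$ altered the distribution of the trajectories that remain. Can we infer from that distribution how many subjects died, and when? There is reason to hope so. With a random intercept and slope, for instance, a very early death selects only on the intercept, while a later death also selects on the slope.

We show that both questions can be answered, at very different speeds. Total mortality is estimable at the parametric rate. For its timing there is a sharp threshold: a sample of size $n$ determines certain moments of the unobserved hazard up to order $\log n/\log\log n$, and carries no information beyond that order. The threshold yields the minimax risk at each point of $(0,\tau_1)$, including its constant. We know of no earlier consistent estimator of this part of the survival curve in a joint model with an unspecified baseline hazard.

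Several existing ideas are used. That survival exponentially tilts a frailty distribution is classical [Vaupel, Manton and Stallard (1979), Hougaard (1984)]. The closest work in spirit estimates a Gaussian distribution truncated to an unknown set [Kontonis, Tzamos and Zampetakis (2019), Lee, Mehrotra and Zampetakis (2024)]. In particular, V\'ari-Kakas and Wiedmer (2026) use moments and Stein identities to reach the parametric rate when the boundary of the set is algebraic. In those papers the retained vectors are observed exactly. Here they are latent, and the infinite-dimensional selection mechanism is itself the target. Our stability argument starts from the score matching identity of Hyv\"arinen (2005). The order $\log n/\log\log n$ is familiar from moment methods for Gaussian mixtures [Wu and Yang (2020)], and the reduction of a minimax problem to optimal recovery follows Donoho (1994).

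Section 2 describes the model and the statistics on which estimation is based. Section 3 defines the estimators and states the results, and Section 4 discusses their scope. Proofs are collected in the Appendix.

\section{Joint modeling with an unobserved period}

\subsection{The joint models}

Stars denote variables in the population before truncation. A subject has a random effect $A^*\sim N(\mu,\Sigma)$ in $\R^q$, with density $\phi$, and a trajectory $g(t)A^*$, where the row vector $g(t)$ is known. Given $A^*=a$, the survival time $Y^*$ has hazard $\lambda(t)e^{\beta g(t)a}$. Put
\[
\Lambda(t)=\int_0^t\lambda(u)\,du,\qquad
H_t(a)=\int_0^te^{\beta g(u)a}\lambda(u)\,du,\qquad
S(t)=\Pb(Y^*>t)=\int e^{-H_t}\phi .
\]
The subject's \emph{design} consists of an entry time $T^*$, a censoring time $C^*$ and finitely many planned visits $s_j\in[T^*,C^*]$, where $0<\tau_1\le T^*\le C^*\le\tau_2$ and $\tau_1<\tau_2$. The design is independent of $(A^*,Y^*)$, and its law is fixed but need not be known. The measurement planned at $s_j$ is
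\[
W_j=g(s_j)A^*+\varepsilon_j,
\]
where the $\varepsilon_j$ are independent $N(0,\sigma^2)$ variables, independent of everything else.

A subject is enrolled if $Y^*\ge T^*$. We then observe the entry time $T$, the minimum $Z$ of the survival and censoring times, the event indicator $\Delta$, and the pairs $(s_j,W_j)$ with $s_j\le Z$. The parameter is $\theta=(\gamma,\lambda)$ with $\gamma=(\beta,\mu,\Sigma,\sigma)$. The law of an enrolled subject's data is $\Pb_\theta$, and the sample consists of $n$ independent enrolled subjects. The number of truncated subjects is unknown. We add a subscript $\theta$ when needed, and a prime on a model quantity refers to a second parameter $\theta'$.

\subsection{A moment approach}

Let $G$ be the matrix with rows $g(s_j)$, and fix $c_0>0$. Call a design \emph{complete} if $C^*=\tau_2$, it has at least $q+1$ visits, and the eigenvalues of $G^TG$ are at least $c_0$. Let $I$ be the observable indicator that the design is complete and $Z=\tau_2$. Given $I=1$ and the design, the random effect $A$ has density
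\begin{equation}\label{f}
f_\theta=\exp(Q-H),\qquad Q=\log\phi-\log S(\tau_2),\qquad H=H_{\tau_2}.
\end{equation}
Here $Q$ is a quadratic polynomial, whereas $H$ is a mixture of exponentials over the whole of $[0,\tau_2]$. Our task is to separate the two from noisy data.

For a subject with $I=1$, let $\Gamma=(G^TG)^{-1}$, $B=\Gamma G^TW$ and $\xi=v^TW$, where $v$ is a unit vector depending only on $G$ with $v^TG=0$. Given $A$ and the design, $B\sim N(A,\sigma^2\Gamma)$ and $\xi\sim N(0,\sigma^2)$ are independent. Define statistics $V_\nu$, for multi-indices $\nu\in\{0,1,\ldots\}^q$, by
\begin{equation}\label{V}
\sum_\nu V_\nu\frac{z^\nu}{\nu!}=e^{z^TB}\cos\bigl(\xi\sqrt{z^T\Gamma z}\bigr).
\end{equation}
The right side has conditional mean $e^{z^TA}$ whatever the value of $\sigma$. Hence $V_\nu$ is unbiased for
\[
m_\nu(\theta)=\int a^\nu f_\theta(a)\,da.
\]
Unbiased corrections of this kind are due to Stefanski (1989) and Stefanski, Novick and Devanarayan (2005). Let $\hat m_\nu$ be the average of $V_\nu$ over the subjects with $I=1$, or zero if there are none.

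The observed deaths are summarized by the Nelson--Aalen estimator of $J_\theta(t)=\log\{S(t)/S(\tau_2)\}$:
\[
\hat J(t)=\sum_{i:\,Z_i>t}\frac{\Delta_i}{n(Z_i)},\qquad n(u)=\#\{i:T_i<u\le Z_i\},\qquad \tau_1\le t\le\tau_2,
\]
with $0/0=0$. We measure the fit of $\theta$ by
\begin{equation}\label{Dn}
D_n(\theta)=\|\hat m-m(\theta)\|_*+\sup_{[\tau_1,\tau_2]}|\hat J-J_\theta|,
\qquad
\|b\|_*=\sup_\nu\frac{|b_\nu|}{\rho_0^{|\nu|}\sqrt{|\nu|!}}.
\end{equation}
Here $\rho_0$ is any sufficiently large constant. It depends only on $g$, $c_0$ and the parameter space; see Appendix A.1.

\section{Estimators and asymptotic properties}

We use the following conditions.
\begin{enumerate}
\item[(C1)] $\gamma$ ranges over a nonempty compact set on which $\beta\ne0$, $\Sigma$ is positive definite and $\sigma\ge0$. The hazard $\lambda$ is measurable and $\lambda_-\le\lambda\le\lambda_+$, where $0<\lambda_-<\lambda_+<\infty$.
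\item[(C2)] $g$ is Lipschitz on $[0,\tau_2]$, and its first component is identically $1$.
\item[(C3)] The design is complete with positive probability. For some $c>0$,
\[
y^*(u):=\Pb(T^*<u\le C^*)\ge c(u-\tau_1),\qquad \tau_1<u\le\tau_2.
\]
\item[(C4)] On $[0,\tau_1]$, the components of $g$ span the polynomials of degree at most $d$, where $d\ge1$.
\end{enumerate}
Condition (C3) allows continuously distributed entry times. The stronger condition $\inf y^*>0$, with the infimum over $(\tau_1,\tau_2]$, holds if a positive fraction of subjects enters at $\tau_1$ and remains uncensored until $\tau_2$. It is the analogue of condition C3 of Su and Wang (2012).

Let $\Theta_0$ be the parameter space in (C1). For an integer $r\ge1$ and a constant $L>0$, let $\Theta_r$ be the subset on which $\lambda^{(r-1)}$ is $L$-Lipschitz on $[0,\tau_2]$. For $r=0$ put $L=(\lambda_+-\lambda_-)/2$. Fix $r\ge0$ and define
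\[
k_n=\frac{\log n}{\log\log n},\qquad
\epsilon_n=\frac{(\log n)^{r+2}}{\sqrt n},\qquad
\mathcal C_n=\{\theta\in\Theta_r:D_n(\theta)\le\epsilon_n\}.
\]
If $\mathcal C_n$ is empty, replace it by a fixed point of $\Theta_r$. Let $\hat\theta$ be a measurable selection from $\mathcal C_n$. One exists because $\Theta_r$ is compact and $D_n$ is lower semicontinuous when $\lambda$ carries the weak topology of $L^2$. Let $\hat\Lambda(t)$ and $\hat S(t)$ be the midpoints of the smallest intervals containing the values of $\Lambda_\theta(t)$ and $S_\theta(t)$ on $\mathcal C_n$.

The first theorem describes what the sample reveals about the unobserved period. We write $g^\nu=\prod_lg_l^{\nu_l}$.

\begin{theorem}[A sharp threshold for moments of the hazard]\label{t1}
Assume \textup{(C1)--(C3)}. Then
\begin{equation}\label{cover}
\sup_{\theta\in\Theta_r}\Pb_\theta^n(\theta\notin\mathcal C_n)=O\{(\log n)^{-2r-3}\}.
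\end{equation}
For each $\delta\in(0,1)$ the following hold for all large $n$.

\textup{(i)} Any $\theta,\theta'\in\mathcal C_n$ satisfy
\[
\max_{|\nu|\le(1-\delta)k_n}\Bigl|\int_0^{\tau_1}g^\nu(\lambda-\lambda')\Bigr|\le n^{-\delta/3}.
\]

\textup{(ii)} Suppose that $\theta,\theta'\in\Theta_0$ differ only in the hazard on $[0,\tau_1]$, and that $\int_0^{\tau_1}g^\nu(\lambda-\lambda')=0$ whenever $|\nu|\le(1+\delta)k_n$. Then $\mathrm{TV}(\Pb_\theta^n,\Pb_{\theta'}^n)\le n^{-\delta/3}$.
\end{theorem}

The main result involves the Favard constants
\[
\kappa_p=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(p+1)}}{(2j+1)^{p+1}},\qquad
\kappa_1=\frac\pi2,\quad\kappa_2=\frac{\pi^2}8,\quad\kappa_3=\frac{\pi^3}{24},
\]
and the factor $w_\theta(t)=\int e^{\beta g(t)a-H_t(a)}\phi(a)\,da$, which converts baseline hazard into population mortality through $-dS=w_\theta\,d\Lambda$.

\begin{theorem}[Exact minimax risk before the first entry]\label{t2}
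Assume \textup{(C1)--(C4)}. Fix $t\in(0,\tau_1)$ and put
\[
R_n(t)=L\kappa_{r+1}\Bigl(\frac{\sqrt{t(\tau_1-t)}}{d}\cdot\frac{\log\log n}{\log n}\Bigr)^{r+1}.
\]
Then, with infima over all estimators,
\begin{align*}
\inf_{\check\Lambda}\sup_{\theta\in\Theta_r}\E_\theta|\check\Lambda-\Lambda_\theta(t)|&=(1+o(1))R_n(t),\\
\inf_{\check S}\sup_{\theta\in\Theta_r}\frac{\E_\theta|\check S-S_\theta(t)|}{w_\theta(t)}&=(1+o(1))R_n(t).
\end{align*}
The estimators $\hat\Lambda(t)$ and $\hat S(t)$ attain these risks.
\end{theorem}

The lower bound is proved with $\gamma$ and the hazard after $\tau_1$ known, and it remains valid if the random effects of enrolled subjects are observed exactly. To first order, then, neither measurement error nor the nuisance parameters cost anything. The risk $R_n(t)$ is symmetric about $\tau_1/2$, so times near the origin are no harder than times near the start of observation. Richer trajectories help: a random quadratic term divides the risk of the intercept-and-slope model by $2^{r+1}$.

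We turn to total mortality. The inverse probability formula $1/S(\tau_2)=\int e^Hf_\theta$ is of little use, since $\int e^{2H}f_\theta=\infty$. We construct a weight with finite variance instead. Let $\partial_1=\partial/\partial a_1$, and let $\mathcal Q$ be the polynomials of degree at most two on $\R^q$. By (C2), $\partial_1H=\beta H$. Thus $(\partial_1-\beta)^2$ annihilates $H$ and its first-order perturbations in $(\beta,\lambda)$. It is invertible on $\mathcal Q$ because $\beta\ne0$. Hence there is a unique $\psi_\theta\in\mathcal Q$ with
\begin{equation}\label{psi}
\int\psi_\theta\,\{(\partial_1-\beta)^2P\}\,f_\theta=\int P\phi\qquad\text{for all }P\in\mathcal Q.
\end{equation}
For a power series $F=\sum F_\nu a^\nu$ and an array $b$, write $b[F]=\sum F_\nu b_\nu$. Define
\[
\Psi_\theta=\frac{(\partial_1+\beta)^2(\psi_\theta f_\theta)}{f_\theta},\qquad
\tilde S(t)=\frac{S_{\hat\theta}(\tau_2)}{\hat m[\Psi_{\hat\theta}]}\,e^{\hat J(t)},\qquad\tau_1\le t\le\tau_2,
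\]
with $\tilde S=1$ if the denominator is not positive. Finally, let $h_\theta=\lambda w_\theta/S_\theta$ be the marginal hazard, and let $y_\theta(u)=\Pb_\theta(T<u\le Z)$.

\begin{theorem}[Unconditional survival at the parametric rate]\label{t3}
Assume \textup{(C1)--(C3)}.

\textup{(i)} Let $t\in(\tau_1,\tau_2]$, or let $t=\tau_1$ and $\inf y^*>0$. Then $\sqrt n\{\tilde S(t)-S_\theta(t)\}$ is bounded in probability uniformly over $\Theta_r$. At each $\theta\in\Theta_r$ it is asymptotically normal with mean zero and finite variance
\[
S_\theta(t)^2\biggl\{\frac{\operatorname{var}_\theta(V[\Psi_\theta]\mid I=1)}{\Pb_\theta(I=1)}+\int_t^{\tau_2}\frac{h_\theta(u)}{y_\theta(u)}\,du\biggr\}.
\]

\textup{(ii)} For every $\eta>0$, $\sup_{[\tau_1,\tau_2]}|\hat\Lambda-\Lambda_\theta|=O_p(n^{-1/2+\eta})$ uniformly over $\Theta_r$.

\textup{(iii)} If \textup{(C4)} holds with $d=1$, then for each $t\in[\tau_1,\tau_2]$,
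\[
\sqrt n\,\inf_{\check\Lambda}\sup_{\theta\in\Theta_r}\E_\theta|\check\Lambda-\Lambda_\theta(t)|\to\infty.
\]
\end{theorem}

The intercept-and-slope model thus has three regimes. Marginal survival after $\tau_1$ is estimable at rate $n^{-1/2}$. The cumulative baseline hazard after $\tau_1$ is estimable at nearly, but not quite, that rate. Before $\tau_1$ both rates are logarithmic.

\section{Conclusions and discussion}

The selection bias in the longitudinal sample is a source of information about subjects who were never seen. For example, $1/\Pb(Y^*\ge T^*)=\E_\theta\{1/S(T)\}$. When $\inf y^*>0$, the proof of Theorem~\ref{t3} gives $\sup_{[\tau_1,\tau_2]}|\tilde S-S|=O_p(n^{-1/2})$. Hence $n/\sum_i\tilde S(T_i)^{-1}$ is a $\sqrt n$-consistent estimator of the probability of enrollment, without the usual support condition. The normal parameters $(\mu,\Sigma)$ are only a nuisance here, but Lemma~\ref{stab} also shows that they are identifiable under (C1)--(C3), in contrast with the discussion in Section 2.2 of Su and Wang (2012).

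Some restriction on the random-effects distribution is indispensable. Suppose we lower the hazard on $[0,\tau_1]$ to $\lambda'$ and replace $\phi$ by the density proportional to $\phi\exp(H'_{\tau_1}-H_{\tau_1})$. The law of the data does not change. Our estimators should therefore not be expected to share the robustness to nonnormality often reported for estimators of $\beta$. A trajectory that varies in time is needed as well. If $g$ is constant on $[0,\tau_1]$, Theorem~\ref{t3}(i) still applies, but the data depend on the early hazard only through $\Lambda(\tau_1)$.

These results concern what can be estimated. We have not proposed an efficient algorithm for optimizing over $\mathcal C_n$, and we do not claim that $\tilde S$ has the smallest possible variance. Since $k_n$ grows very slowly, Theorem~\ref{t2} is not a finite-sample approximation. Its practical message is that fine detail in a fitted survival curve before the first entry must come from assumptions on the baseline hazard.

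\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\section*{Appendix}

Conditions (C1)--(C3) are in force. The positive constants $c,C$ may change from line to line. They do not depend on $n$, on the parameters, or on the degree of a polynomial. Jensen's inequality gives $S_\theta(\tau_2)\ge c$. Consequently
\[
f_\theta\le C\phi,\qquad \Pb_\theta(I=1)\ge c,\qquad y_\theta\ge cy^*,\qquad h_\theta\le C.
\]
Also $c\le w_\theta\le C$. We use twice that the orthonormal Legendre polynomial of degree $j$ on a fixed interval has monomial coefficients whose absolute values sum to at most $C^{j+1}$. This follows from the three-term recurrence.

\subsection{The sampling error}

\begin{lemma}\label{samp}
If $\rho_0$ is large enough, then uniformly over $\Theta_0$ and $n\ge2$,
\[
\E_\theta(\|V\|_*^2\mid I=1)\le C,\qquad
\E_\theta\|\hat m-m(\theta)\|_*^2\le\frac Cn,\qquad
\E_\theta\sup_{[t,\tau_2]}|\hat J-J_\theta|^2\le\frac{C\log n}n
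\]
for $t\ge\tau_1$. The factor $\log n$ can be dropped if $y^*$ is bounded away from zero on $(t,\tau_2]$.
\end{lemma}

\begin{proof}
Put $\Xi=|B|_1+|\xi|\sqrt{q/c_0}$. The right side of \eqref{V} is entire in $z$, and is bounded by $e^{\rho\Xi}$ when all $|z_l|\le\rho$. For $k=|\nu|\ge1$, Cauchy's estimate with $\rho=k/\Xi$ gives $|V_\nu|\le(e\Xi)^k$. Given $I=1$, the variable $\Xi$ is uniformly sub-Gaussian, because $f_\theta\le C\phi$. This justifies taking expectations coefficientwise in \eqref{V}, and gives
\[
\E_\theta(V_\nu^2\mid I=1)\le C^{k+1}k!.
\]
A binomial$(n,x)$ variable $X$ satisfies $\E(X^{-1};X>0)+\Pb(X=0)\le\min\{1,3/(nx)\}$. Conditioning on the indicators $I_i$ therefore yields $\E_\theta|\hat m_\nu-m_\nu|^2\le C^{k+1}k!/n$. There are at most $q^k$ indices with $|\nu|=k$. The first two claims follow on bounding the supremum in \eqref{Dn} by a sum and taking $\rho_0^2\ge2qC$.

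Under independent truncation and censoring,
\[
M_i(u)=\Delta_i1\{Z_i\le u\}-\int_0^u1\{T_i<s\le Z_i\}h_\theta(s)\,ds
\]
are orthogonal counting process martingales in the filtration that ignores the longitudinal data [Andersen et al.\ (1993), Chapter III]. With $M=\sum_iM_i$,
\begin{equation}\label{NA}
\hat J(t)-J_\theta(t)=\int_t^{\tau_2}\frac{1\{n(u)>0\}}{n(u)}\,dM(u)-\int_t^{\tau_2}1\{n(u)=0\}h_\theta(u)\,du.
\end{equation}
Doob's inequality and the binomial bound show that the expected squared supremum is at most $C\int_t^{\tau_2}\min[1,1/\{ny^*(u)\}]\,du$. Now apply (C3).
\end{proof}

We also take $\rho_0\ge1$ so large that $\|a^\nu\|_{L^2(\phi)}\le\rho_0^{|\nu|}\sqrt{|\nu|!}$ for all $\nu$ and all admissible $\phi$.

\subsection{Stability of the survivor distribution}

For a real power series $F=\sum F_\nu a^\nu$ and $\rho\ge1$, put
\[
\|F\|_\rho=\sum_\nu|F_\nu|\,\rho^{|\nu|}\sqrt{|\nu|!}.
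\]
Let $\mathcal F$ be the space on which all these norms are finite. A subset of $\mathcal F$ is \emph{bounded} if each norm is bounded on it. Comparing coefficients, and using $(j+k)!\le2^{j+k}j!\,k!$, gives
\begin{equation}\label{alg}
\|F_1F_2\|_\rho\le\|F_1\|_{2\rho}\|F_2\|_{2\rho},\qquad
\|\partial_lF\|_\rho\le\|F\|_{2\rho},\qquad
\|F-F(0)\|_\rho\le\rho\sum_l\|\partial_lF\|_\rho.
\end{equation}
By the choice of $\rho_0$,
\begin{equation}\label{dual}
\|F\|_{L^2(\phi)}\le\|F\|_{\rho_0},\qquad
|b[F]|\le\|b\|_*\|F\|_{\rho_0},\qquad
m(\theta)[F]=\int Ff_\theta.
\end{equation}
Moreover, $\|e^{z^Ta}\|_\rho=\sum_k(\rho|z|_1)^k/\sqrt{k!}$. So the functions $H_t$ and $\log f_\theta$ form a bounded subset of $\mathcal F$. For $F\in\mathcal F$, the function $Ff_\theta$ and all its derivatives are integrable, which justifies the integrations by parts below.

\begin{lemma}\label{interp}
Let $\mathcal B\subset\mathcal F$ be bounded, $\rho\ge1$ and $0<\eta<1$. There is $C$ such that
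\[
\|F\|_\rho\le C\|F\|_{L^2(f_\theta)}^{1-\eta}\qquad\text{for all }F\in\mathcal B,\ \theta\in\Theta_0.
\]
\end{lemma}

\begin{proof}
We first show that, for some $C_1>1$, every polynomial $P$ of degree at most $k$, $k\ge1$, satisfies
\begin{equation}\label{poly}
\|P\|_\rho\le(C_1\rho)^k\|P\|_{L^2(f_\theta)}.
\end{equation}
Let $\mathcal X$ be the cube of side $2$ centered at $(-\sgn(\beta)\sup_u|g(u)|_1,0,\ldots,0)$. By (C2), $\beta g(u)x\le0$ for all $u$ and all $x\in\mathcal X$. On $\sqrt k\,\mathcal X$ we therefore have $H\le\lambda_+\tau_2$ and $f_\theta\ge e^{-Ck}$. It follows that
\[
\|P(\sqrt k\,\cdot)\|_{L^2(\mathcal X)}\le C^k\|P\|_{L^2(f_\theta)}.
\]
Expand $P(\sqrt k\,\cdot)$ in products of Legendre polynomials on $\mathcal X$. There are at most $(k+1)^q$ terms, so $\sum_\nu|P_\nu|k^{|\nu|/2}\le C_1^k\|P\|_{L^2(f_\theta)}$. Since $|\nu|!\le k^{|\nu|}$, this proves \eqref{poly}.

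We may assume that $\rho\ge\rho_0$ and that $x=\|F\|_{L^2(f_\theta)}$ lies in $(0,1)$. Choose $\rho_1>\rho$ with $(\rho_1/\rho)^\eta\ge C_1\rho$, and put $k=\lceil\log(1/x)/\log(\rho_1/\rho)\rceil$. The Taylor polynomial $P$ of $F$ of degree $k$ satisfies
\[
\|F-P\|_\rho\le(\rho/\rho_1)^k\|F\|_{\rho_1}\le Cx.
\]
By \eqref{dual}, $\|P\|_{L^2(f_\theta)}\le Cx$. Then \eqref{poly} gives $\|P\|_\rho\le Cx^{1-\eta}$.
\end{proof}

Define
\[
D(\theta,\theta')=\|m(\theta)-m(\theta')\|_*+\sup_{[\tau_1,\tau_2]}|J_\theta-J_{\theta'}|,\qquad
\mathcal L_\ell(a)=\int_0^{\tau_1}e^{\beta g(u)a}\ell(u)\,du.
\]
Note that $D$ is bounded on $\Theta_0^2$. We say that a quantity is $O(\epsilon^{j-})$ if it is at most $C_\eta\epsilon^{j-\eta}$ in absolute value for every $\eta\in(0,1)$. For an element of $\mathcal F$, this is required of each norm $\|\cdot\|_\rho$, with a constant that may depend on $\rho$.

\begin{lemma}\label{stab}
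Let $\theta,\theta'\in\Theta_0$, $\epsilon=D(\theta,\theta')$ and $\ell=\lambda-\lambda'$. The differences between the values at $\theta$ and $\theta'$ of $\log f$, $Q$, $H$, $\beta$, $\mu$, $\Sigma$ and $S(\tau_2)$ are $O(\epsilon^{1-})$. So are $\sup_{[\tau_1,\tau_2]}|\Lambda-\Lambda'|$ and $\mathcal L_\ell$.
\end{lemma}

\begin{proof}
The proof has three steps.

\step{1}{The log density}
Put $F=\log f_\theta-\log f_{\theta'}$ and
\[
x^2=\int|\nabla F|^2f_\theta,\qquad
\Phi=\sum_l(\partial_l^2F+\partial_lF\,\partial_l\log f_{\theta'}).
\]
Integration by parts gives $\int\Phi f_{\theta'}=0$ and $\int\Phi f_\theta=-x^2$. By \eqref{dual}, \eqref{alg} and Lemma~\ref{interp},
\[
x^2\le\epsilon\|\Phi\|_{\rho_0}\le C\epsilon\sum_l\|\partial_lF\|_{2\rho_0}\le C_\eta\,\epsilon\,x^{1-\eta}.
\]
Hence $x=O(\epsilon^{1-})$. Lemma~\ref{interp} and \eqref{alg} then give $F-F(0)=O(\epsilon^{1-})$. Nonnegativity of the Kullback--Leibler divergence says that $\int Ff_\theta\ge0\ge\int Ff_{\theta'}$. Thus $|F(0)|\le C\|F-F(0)\|_{\rho_0}$, and $F=O(\epsilon^{1-})$.

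\step{2}{Separating $Q$ from $H$}
As $Q$ is quadratic and $\partial_1H=\beta H$,
\[
\beta=\frac{\partial_1^4\log f_\theta(0)}{\partial_1^3\log f_\theta(0)},\qquad
H=-\beta^{-3}\partial_1^3\log f_\theta,\qquad Q=\log f_\theta+H.
\]
The denominator equals $-\beta^3\Lambda(\tau_2)$, which is bounded away from zero. So the differences of $\beta$, $H$ and $Q$ are $O(\epsilon^{1-})$. The quadratic, linear and constant coefficients of $Q$ determine $\Sigma$, $\mu$ and $S(\tau_2)$ in turn, by maps that are Lipschitz on the parameter range.

\step{3}{Removing the observed period}
Let $\bar H_t(a)=\int_0^te^{\beta g(u)a}\lambda'(u)\,du$. For $t,u\in[0,\tau_2]$ define
\[
K(t,u)=\int e^{\beta g(u)a}\phi(a)\int_0^1e^{-sH_t(a)-(1-s)\bar H_t(a)}\,ds\,da.
\]
Then $c\le K\le C$, and $K$ is uniformly Lipschitz in $u$. By Step 2, $\bar H_t-H'_t$ and $\|\phi-\phi'\|_{L^1}$ are $O(\epsilon^{1-})$. Hence, uniformly in $t\in[0,\tau_2]$,
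\begin{equation}\label{Sdiff}
S_\theta(t)-S_{\theta'}(t)=-\int_0^tK(t,u)\ell(u)\,du+O(\epsilon^{1-}),
\end{equation}
and the remainder vanishes if $\gamma=\gamma'$. We also have
\[
\Bigl|\int_0^{\tau_2}K(t,u)\ell(u)\,du\Bigr|\le\int|H_{\tau_2}-\bar H_{\tau_2}|\phi=O(\epsilon^{1-}).
\]
For $t\ge\tau_1$ the left side of \eqref{Sdiff} is $O(\epsilon^{1-})$, since $S(t)=S(\tau_2)e^{J(t)}$. Put $X(t)=\int_t^{\tau_2}\ell$. Combining the last two displays and integrating by parts, we get
\[
K(t,t)X(t)+\int_t^{\tau_2}\partial_uK(t,u)X(u)\,du=\int_t^{\tau_2}K(t,u)\ell(u)\,du=O(\epsilon^{1-})
\]
uniformly on $[\tau_1,\tau_2]$. Gronwall's inequality gives $\sup_{[\tau_1,\tau_2]}|X|=O(\epsilon^{1-})$. Since $\Lambda(\tau_2)=H(0)$, the claim about $\Lambda-\Lambda'$ follows. Finally,
\[
\mathcal L_\ell=H_{\tau_2}-\bar H_{\tau_2}-e^{\beta g(\tau_1)a}X(\tau_1)-\int_{\tau_1}^{\tau_2}\partial_u\{e^{\beta g(u)a}\}X(u)\,du=O(\epsilon^{1-}).\qedhere
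\]
\end{proof}

\subsection{Proof of the moment threshold}

The coverage bound \eqref{cover} follows from Lemma~\ref{samp} and Markov's inequality.

\step{1}{Moments below the threshold}
If $\theta,\theta'\in\mathcal C_n$, then $D(\theta,\theta')\le2\epsilon_n$. The coefficient of $a^\nu$ in $\mathcal L_\ell$ is $(\beta^{|\nu|}/\nu!)\int_0^{\tau_1}g^\nu\ell$. Apply Lemma~\ref{stab} with $\rho\ge1/\min|\beta|$, and use $\nu!\le|\nu|!$, to obtain
\[
\Bigl|\int_0^{\tau_1}g^\nu\ell\Bigr|\le C_\eta\,\epsilon_n^{1-\eta}\sqrt{|\nu|!}.
\]
For $|\nu|\le(1-\delta)k_n$ and large $n$ we have $|\nu|!\le(\log n)^{(1-\delta)k_n}=n^{1-\delta}$. Taking $\eta=\delta/6$ proves Theorem~\ref{t1}(i).

\step{2}{Moments above the threshold}
Let $\theta,\theta'$ differ only in the hazard on $[0,\tau_1]$. Consider the population law of $A^*$, $Y^*\wedge\tau_2$, the design and the errors when that part of the hazard is set to zero. Let $\Omega$ be its restriction to the enrollment event. The $A^*$-marginal of $\Omega$ has density at most $\phi$.

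Because $T^*\ge\tau_1$, the corresponding restrictions under $\theta$ and $\theta'$ have square-root densities $\zeta=e^{-H_{\tau_1}/2}$ and $\zeta'=e^{-H'_{\tau_1}/2}$ with respect to $\Omega$. These satisfy $|\zeta-\zeta'|\le|\mathcal L_\ell|/2$. Their squared norms in $L^2(\Omega)$ are the enrollment probabilities, which are at least $c$. Therefore
\[
\Bigl\|\frac\zeta{\|\zeta\|}-\frac{\zeta'}{\|\zeta'\|}\Bigr\|\le\frac{2\|\zeta-\zeta'\|}{\|\zeta\|}\le C\|\mathcal L_\ell\|_{L^2(\phi)}.
\]
This bounds the Hellinger distance between the complete-data laws of an enrolled subject. Passing to the observed data and to products gives
\begin{equation}\label{TV}
\mathrm{TV}(\Pb_\theta^n,\Pb_{\theta'}^n)\le C\sqrt n\,\|\mathcal L_\ell\|_{L^2(\phi)}.
\end{equation}
Under the hypothesis of Theorem~\ref{t1}(ii), $\mathcal L_\ell$ has no terms of degree at most $(1+\delta)k_n$. By \eqref{dual} and Stirling's formula,
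\[
\|\mathcal L_\ell\|_{L^2(\phi)}\le\sum_{k>(1+\delta)k_n}\frac{C^k}{\sqrt{k!}}=n^{-(1+\delta)/2+o(1)}.
\]
Together with \eqref{TV}, this completes the proof of Theorem~\ref{t1}. \qed

\subsection{Proof of the exact minimax risk}

Put $p=r+1$. We use two classical results [see DeVore and Lorentz (1993), Chapter 7].

\emph{Jackson's theorem.} If $U^{(p-1)}$ is $1$-Lipschitz on a fixed interval and $N>p$, then $U$ is within $CN^{-p}$, in the uniform norm, of a polynomial of degree at most $N$.

\emph{The Bohr--Favard inequality.} Let $\chi$ be real and $2\pi$-periodic, with $\chi^{(p-1)}$ Lipschitz and with no frequencies $j$ satisfying $|j|<N$. Then $\|\chi\|_\infty\le\kappa_pN^{-p}\|\chi^{(p)}\|_\infty$. Equality holds when $\chi^{(p)}(\vartheta)=\sgn\sin N\vartheta$.

Let $\mathcal U_N$ consist of the functions $U$ on $[0,\tau_1]$ such that $U(0)=0$, $U^{(p-1)}$ is $1$-Lipschitz, and $U^{(1)}$ is orthogonal to the polynomials of degree less than $N$. The next lemma is closely related, by duality, to the asymptotics of Nikol'skii (1947) for polynomial approximation in the mean. We prove the form that we need.

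\begin{lemma}\label{approx}
Fix $t\in(0,\tau_1)$ and put $b(t)=\kappa_p\{t(\tau_1-t)\}^{p/2}$. As $N\to\infty$, the following hold.

\textup{(a)} Each $U\in\mathcal U_N$ is orthogonal to the polynomials of degree at most $N-2$. Uniformly over $\mathcal U_N$, $\|U\|_{L^2}=O(N^{-p})$ and $|U(t)|\le\{b(t)+o(1)\}N^{-p}$.

\textup{(b)} There are $U_N\in\mathcal U_N$ with $|U_N(t)|=\{b(t)+o(1)\}N^{-p}$ such that, for $0\le j<p$, $U_N^{(j)}(\tau_1)=0$ and $\|U_N^{(j)}\|_\infty\to0$.
\end{lemma}

\begin{proof}
Rescale to $[-1,1]$, so that $t=\tau_1(1+x)/2$ and $b(t)$ is replaced by $\kappa_p(1-x^2)^{p/2}$.

(a) We have $U(\pm1)=0$, and integration by parts gives the orthogonality. Thus $\|U\|_{L^2}$ is the distance from $U$ to the polynomials of degree at most $N-2$, which is $O(N^{-p})$ by Jackson's theorem. For $j<p$ and any $\eta>0$, the standard interpolation inequality gives $\|U^{(j)}\|_\infty\le\eta\|U^{(p)}\|_\infty+C_\eta\|U\|_{L^2}$. So these derivatives tend to zero uniformly over $\mathcal U_N$.

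Fix $\eta\in(0,1)$. By the Weierstrass theorem there is a polynomial $\omega$, divisible by $(1-y^2)^p$, such that $|\omega(y)|(1-y^2)^{(p+1)/2}$ is at most $1$ on $[-1,1]$ and at least $1-\eta$ at $y=x$. Put
\[
\chi(\vartheta)=|\sin\vartheta|\,\omega(\cos\vartheta)\,U(\cos\vartheta).
\]
The factor $|\sin\vartheta|\,\omega(\cos\vartheta)$ is $p$ times continuously differentiable. Leibniz's rule gives
\[
\chi^{(p)}(\vartheta)=|\sin\vartheta|\,\omega(\cos\vartheta)(-\sin\vartheta)^pU^{(p)}(\cos\vartheta)+o(1),
\]
so $\|\chi^{(p)}\|_\infty\le1+o(1)$. The function $\chi$ is even, and its $j$th cosine coefficient is a multiple of $\int U(y)\omega(y)\cos(j\arccos y)\,dy$. This vanishes for $j\le N-2-\deg\omega$. The Bohr--Favard inequality at $\vartheta=\arccos x$ now yields
\[
(1-\eta)|U(x)|\le(1+o(1))\kappa_p(1-x^2)^{p/2}N^{-p}.
\]
As $\eta$ is arbitrary, (a) follows.

(b) Put $N_1=N+p$. Define $v_0(\cos\vartheta)=\sgn\sin N_1\vartheta$ for $0<\vartheta<\pi$, and $v_j(y)=\int_{-1}^yv_{j-1}$. If $P$ has degree at most $N_1-2$, then $P(\cos\vartheta)\sin\vartheta$ is a sine polynomial of degree less than $N_1$, so $\int v_0P=0$. By induction, for $1\le j\le p$, the function $v_j$ vanishes at $\pm1$ and is orthogonal to the polynomials of degree at most $N_1-2-j$. In particular, $v_p\in\mathcal U_N$.

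Let $\tilde v_j$ be the odd $2\pi$-periodic extension of $v_j(\cos\vartheta)$ from $(0,\pi)$. Let $E_j$ be the $j$th periodic antiderivative of $\sgn\sin N_1\vartheta$ with mean zero, and put $z_j=\tilde v_j-(-\sin\vartheta)^jE_j$. Then $z_0=0$ and
\[
\partial_\vartheta\tilde v_j=-\sin\vartheta\,\tilde v_{j-1},\qquad
\partial_\vartheta z_j=-\sin\vartheta\,z_{j-1}-E_j\,\partial_\vartheta\{(-\sin\vartheta)^j\}.
\]
The first identity shows inductively that $\tilde v_j$, and hence $z_j$, has no frequencies of absolute value below $N_1-j$. Since $\|E_j\|_\infty=\kappa_jN_1^{-j}$, the second identity and the Bohr--Favard inequality of order one give $\|z_j\|_\infty=O(N^{-j-1})$.

The maximum of $|E_p|$ is attained at points spaced $\pi/N_1$ apart. So there are $x_N\ge x$ with $x_N\to x$ and $N^p|v_p(x_N)|\to\kappa_p(1-x^2)^{p/2}$. Put $c_N=(1+x)/(1+x_N)\le1$, extend $v_p$ by zero to the right of $1$, and take
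\[
U_N(y)=c_N^p\,v_p\{-1+(1+y)/c_N\}.
\]
Then $U_N(x)=c_N^pv_p(x_N)$, and $U_N$ has all the stated properties.
\end{proof}

We now prove Theorem~\ref{t2}. Fix $\delta\in(0,1)$, and note that $R_n(t)=Lb(t)(dk_n)^{-p}$.

\step{1}{Upper bound for $\Lambda$}
Let $\theta,\theta'\in\mathcal C_n$, $k=\lfloor(1-\delta)k_n\rfloor$ and $N=dk$. Each $u^j$ with $j\le N$ is a product of $k$ monomials of degree at most $d$. By (C4), each such monomial is a fixed linear form in $g(u)$ on $[0,\tau_1]$. Theorem~\ref{t1}(i) therefore gives
\[
\max_{j\le N}\Bigl|\int_0^{\tau_1}u^j\ell(u)\,du\Bigr|\le C^kn^{-\delta/3}.
\]
Let $\Pi$ be the projection of $\ell$ in $L^2[0,\tau_1]$ onto the polynomials of degree less than $N$. Expand $\Pi$ in Legendre polynomials. Since $C^k=n^{o(1)}$, the function $\Pi$ and its first $r$ derivatives are uniformly $O(n^{-\delta/4})$. The $r$th derivative of $\ell$ is bounded by $2L$, including when $r=0$. Hence, uniformly on $[0,\tau_1]$,
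\begin{equation}\label{rep}
\Lambda-\Lambda'=(2L+o(1))\,U+O(n^{-\delta/4})\qquad\text{for some }U\in\mathcal U_N,
\end{equation}
where the multiplier of $U$ is a constant.

By Lemma~\ref{approx}(a), the values of $\Lambda(t)$ on $\mathcal C_n$ lie in an interval of length at most $(2+o(1))(1-\delta)^{-p}R_n(t)$. When $\mathcal C_n$ contains the true parameter, the midpoint errs by at most half this length. Otherwise its error is bounded, and by \eqref{cover} this event contributes $o(k_n^{-p})$ to the risk. Letting $\delta\downarrow0$ proves the upper bound for $\Lambda$.

\step{2}{Upper bound for $S$}
For the same pair, integrate \eqref{Sdiff} by parts:
\[
S_\theta(t)-S_{\theta'}(t)=-K(t,t)(\Lambda-\Lambda')(t)+\int_0^t\partial_uK(t,u)(\Lambda-\Lambda')(u)\,du+o(k_n^{-p}).
\]
The function $\partial_uK(t,u)$ is the product of the fixed bounded row vector $g^{(1)}(u)$ and a vector that is bounded and Lipschitz in $u$, uniformly in $\theta,\theta'$. So the functions $1_{[0,t]}\partial_uK(t,\cdot)$ lie in a fixed compact subset of $L^2[0,\tau_1]$. Their distances to the polynomials of degree at most $N-2$ therefore tend to zero uniformly. By \eqref{rep} and Lemma~\ref{approx}(a), the integral is $o(k_n^{-p})$.

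Another integration by parts and \eqref{rep} give $\|H_t-\bar H_t\|_{L^2(\phi)}=o(1)$, whence $K(t,t)=w_\theta(t)+o(1)$. Thus
\begin{equation}\label{lin}
S_\theta(t)-S_{\theta'}(t)=-w_\theta(t)(\Lambda-\Lambda')(t)+o(k_n^{-p})
\end{equation}
uniformly. Take $\theta$ to be the true parameter and let $\theta'$ range over $\mathcal C_n$. The argument of Step 1 then proves the upper bound for $\hat S(t)$.

\step{3}{Lower bounds}
Put $N=d\lfloor(1+\delta)k_n\rfloor+1$, and extend the function $U_N$ of Lemma~\ref{approx}(b) by zero to $[0,\tau_2]$. Fix any admissible $\gamma$, and let $\theta^\pm$ have the hazards
\[
\frac{\lambda_-+\lambda_+}2\pm LU_N^{(1)}.
\]
Both belong to $\Theta_r$ for large $n$. For $r=0$ this follows from $|U_N^{(1)}|\le1$. For $r\ge1$ it follows from the boundary conditions and the uniform convergence in Lemma~\ref{approx}(b).

If $|\nu|\le(1+\delta)k_n$, then $g^\nu$ is a polynomial of degree less than $N$ on $[0,\tau_1]$. By Theorem~\ref{t1}(ii), $\mathrm{TV}(\Pb_{\theta^+}^n,\Pb_{\theta^-}^n)\to0$. For every estimator, the triangle inequality gives
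\begin{align*}
\max_\pm\E_{\theta^\pm}|\check\Lambda-\Lambda_{\theta^\pm}(t)|
&\ge\tfrac12|\Lambda_{\theta^+}(t)-\Lambda_{\theta^-}(t)|\,\{1-\mathrm{TV}(\Pb_{\theta^+}^n,\Pb_{\theta^-}^n)\}\\
&=(1+o(1))(1+\delta)^{-p}R_n(t).
\end{align*}
For this pair, \eqref{Sdiff} and \eqref{rep} hold without remainders. Hence \eqref{lin} holds, and both $w_{\theta^+}(t)$ and $w_{\theta^-}(t)$ equal $K(t,t)+o(1)$. The same two-point inequality then gives the lower bound for $S$. Letting $\delta\downarrow0$ completes the proof of Theorem~\ref{t2}. \qed

\subsection{Proof of the parametric rate for unconditional survival}

Theorem~\ref{t3}(ii) follows from Lemma~\ref{stab} and \eqref{cover}. Steps 1 and 2 prove part (i), and Step 3 proves part (iii).

\step{1}{The bias is of second order}
By \eqref{poly}, the Gram matrix of the monomial basis of $\mathcal Q$ in $L^2(f_\theta)$ is uniformly positive definite. So \eqref{psi} makes $\psi_\theta$ a bounded Lipschitz function of $\beta$, $\mu$, $\Sigma$ and the moments $m_\nu(\theta)$ with $|\nu|\le4$. Since $\Psi_\theta=(\partial_1+\beta+\partial_1\log f_\theta)^2\psi_\theta$, the functions $\Psi_\theta$ are bounded in $\mathcal F$. With $\epsilon=D(\theta,\theta')$, Lemma~\ref{stab} gives
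\begin{equation}\label{Psicont}
\Psi_\theta-\Psi_{\theta'}=O(\epsilon^{1-}).
\end{equation}
Integration by parts shows that
\begin{equation}\label{adj}
\int\Psi_\theta Ff_\theta=\int\psi_\theta\{(\partial_1-\beta)^2F\}f_\theta\qquad\text{for }F\in\mathcal F.
\end{equation}
In particular, $\int\Psi_\theta f_\theta=1$.

Take $F=\log f_\theta-\log f_{\theta'}=(Q-Q')-(H-H')$. The inequality $|e^x-1-x|\le x^2(1+e^x)$ gives
\[
|f_\theta-f_{\theta'}-Ff_{\theta'}|\le F^2(f_\theta+f_{\theta'}).
\]
Also $(\partial_1-\beta')^2(H-H')=(\beta-\beta')^2H$. Apply \eqref{adj} and \eqref{psi} at $\theta'$, and bound the remainders by \eqref{alg}, \eqref{dual} and Lemma~\ref{stab}. The result is
\[
\int\Psi_{\theta'}f_\theta=1+\int(Q-Q')\phi'+O(\epsilon^{2-}).
\]
By \eqref{f}, $e^{Q-Q'}\phi'=\phi\,S_{\theta'}(\tau_2)/S_\theta(\tau_2)$. The same exponential inequality, now with $x=Q-Q'$, therefore yields
\begin{equation}\label{second}
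m(\theta)[\Psi_{\theta'}]=\frac{S_{\theta'}(\tau_2)}{S_\theta(\tau_2)}+O(\epsilon^{2-}).
\end{equation}

\step{2}{Asymptotic linearity}
On the event $D_n(\theta)\le\epsilon_n$, whose probability tends to one uniformly, we have $D(\theta,\hat\theta)\le2\epsilon_n$. Equations \eqref{Psicont} and \eqref{second} then give
\[
\hat m[\Psi_{\hat\theta}]=\frac{S_{\hat\theta}(\tau_2)}{S_\theta(\tau_2)}+(\hat m[\Psi_\theta]-1)+O(\epsilon_n^{2-}).
\]
The first term is $1+O(\epsilon_n^{1-})$ and the second is $O(\epsilon_n)$. Taking logarithms, we obtain
\[
\log\frac{\tilde S(t)}{S_\theta(t)}=-(\hat m[\Psi_\theta]-1)+\{\hat J(t)-J_\theta(t)\}+o_p(n^{-1/2}),
\]
uniformly in $\theta$ and $t$. Lemma~\ref{samp} now gives the uniform $\sqrt n$ bound.

Fix $\theta$. The statistic $\hat m[\Psi_\theta]$ is the average of $V[\Psi_\theta]$ over the subjects with $I=1$. These variables have mean one and, by Lemma~\ref{samp}, finite variance. In \eqref{NA}, $y_\theta$ is bounded below on $(t,\tau_2]$, so the second term is negligible. The martingale isometry and the binomial law of $n(u)$ allow the first integrand to be replaced by $1/\{ny_\theta(u)\}$, with mean squared error $o(1/n)$. Thus $\log\{\tilde S(t)/S_\theta(t)\}$ is asymptotically linear with influence function
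\[
-\frac{I_i(V_i[\Psi_\theta]-1)}{\Pb_\theta(I=1)}+\int_t^{\tau_2}\frac{dM_i(u)}{y_\theta(u)}.
\]
The first term has conditional mean zero given $(T_i,Z_i,\Delta_i,I_i)$, and the second is a function of these variables. They are therefore uncorrelated. The central limit theorem and the delta method prove part (i).

\step{3}{The cumulative baseline hazard is not $\sqrt n$-estimable}
Let $d=1$ and fix $\gamma$. On $[0,\tau_1]$ we can write $g(u)A^*=X_0+uX_1$, where $(X_0,X_1)$ is Gaussian and $X_1$ is nondegenerate. We claim that for each $b>0$ there is $\ell\in C_c^\infty(0,\tau_1)$ with
\[
\int\ell\ge b\qquad\text{and}\qquad\|\mathcal L_\ell\|_{L^2(\phi)}\le1.
\]
If not, $\mathcal L_\ell\mapsto\int\ell$ is a bounded linear functional on a subspace of $L^2(\phi)$. The Riesz theorem then provides $\zeta\in L^2(\phi)$ such that
\[
\E\{\zeta(A^*)e^{\beta X_0+\beta uX_1}\}=1,\qquad0<u<\tau_1.
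\]
The left side is entire in $u$, so the identity also holds on the imaginary axis. There the left side is the Fourier transform of an integrable function, and it tends to zero by the Riemann--Lebesgue lemma. This contradiction proves the claim.

For such an $\ell$, the hazards $(\lambda_-+\lambda_+)/2\pm cn^{-1/2}\ell$ are admissible in $\Theta_r$ for large $n$. By \eqref{TV} we can choose $c$, independently of $b$, so that the two sample laws are within $1/2$ in total variation. At each $t\ge\tau_1$ their cumulative hazards differ by at least $2cb/\sqrt n$. The two-point inequality bounds the minimax risk below by $cb/(2\sqrt n)$ for large $n$. Since $b$ is arbitrary, part (iii) follows. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace{-1.5em}Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer, New York.

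Crowther, M. J., Andersson, T. M.-L., Lambert, P. C., Abrams, K. R. and Humphreys, K. (2016). Joint modelling of longitudinal and survival data: Incorporating delayed entry and an assessment of model misspecification. \emph{Stat. Med.} \textbf{35} 1193--1209.

DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer, Berlin.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} \textbf{22} 238--270.

Eriksson, F., Martinussen, T. and Scheike, T. H. (2015). Clustered survival data with left-truncation. \emph{Scand. J. Stat.} \textbf{42} 1149--1166.

He, S. and Yang, G. L. (1998). Estimation of the truncation probability in the random truncation model. \emph{Ann. Statist.} \textbf{26} 1011--1027.

Hougaard, P. (1984). Life table methods for heterogeneous populations: Distributions describing the heterogeneity. \emph{Biometrika} \textbf{71} 75--83.

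Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} \textbf{6} 695--709.

Kontonis, V., Tzamos, C. and Zampetakis, M. (2019). Efficient truncated statistics with unknown truncation. arXiv:1908.01034.

Lee, J. H., Mehrotra, A. and Zampetakis, M. (2024). Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. arXiv:2410.01656.

Morenz, E. R., Wolock, C. J. and Carone, M. (2024). Debiased machine learning for counterfactual survival functionals based on left-truncated right-censored data. arXiv:2411.09017.

Nikol'skii, S. M. (1947). On the best approximation in the mean of the function $|a-x|^s$ by polynomials. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} \textbf{11} 139--180.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} \textbf{18} 4335--4358.

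Stefanski, L. A., Novick, S. J. and Devanarayan, V. (2005). Estimating a nonlinear function of a normal mean. \emph{Biometrika} \textbf{92} 732--736.

Su, Y.-R. and Wang, J.-L. (2012). Modeling left-truncated and right-censored survival data with longitudinal covariates. \emph{Ann. Statist.} \textbf{40} 1465--1488.

van den Berg, G. J. and Drepper, B. (2016). Inference for shared-frailty survival models with left-truncated data. \emph{Econometric Rev.} \textbf{35} 1075--1098.

V\'ari-Kakas, A. and Wiedmer, M. (2026). A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.

Vaupel, J. W., Manton, K. G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. \emph{Demography} \textbf{16} 439--454.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. \emph{Ann. Statist.} \textbf{13} 163--177.

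Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} \textbf{48} 1981--2007.

Wulfsohn, M. S. and Tsiatis, A. A. (1997). A joint model for survival and longitudinal data measured with error. \emph{Biometrics} \textbf{53} 330--339.

\endgroup
\end{document}
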